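# Rational Converse Lyapunov Functions of Optimal Degree and the Entropy of the Boundary of the Region of Attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large the degree of a Lyapunov function must be to certify most of the Region of Attraction (ROA) of a given system. We consider analytic vector fields with an exponentially stable equilibrium and a bounded ROA. We show that all states which settle by time $T$ are certified by a rational Lyapunov function of degree $e^{(h+o(1))T}$, where $h$ is the topological entropy of the boundary of the ROA. In three dimensions we determine the exact growth rate of the degree for every such system, with no hyperbolicity assumption. It is the supremum of the entropies of the ergodic measures on the boundary whose unstable manifolds enter the ROA. Finally, for a hyperbolic fractal boundary with one unstable direction and transverse dimension $s$, we show that the optimal volume error at degree $d$ is $d^{-(1-s)/s+o(1)}$. Our Lyapunov functions satisfy the linear inequalities of Jones and Peet, while our lower bounds apply to every inner approximation by a polynomial sublevel set.

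## I. Introduction

Consider an Ordinary Differential Equation (ODE) $\dot x=f(x)$ with $f(0)=0$ and solution map $\phi_t$. Its maximal ROA is
$$A:=\{x\in\mathbb R^n:\lim_{t\to\infty}\phi_t(x)=0\}.$$
The standard way to certify a subset of $A$ is to exhibit it as a sublevel set of a polynomial or rational Lyapunov function [2]–[4]. The cost of the certificate is governed by its degree.

Jones and Peet [1] reduced the approximation of $A$ to linear inequalities in an unknown function $J$, the main one being
$$\nabla J(x)^Tf(x)\le-\lambda|x|^{2\beta}(1-J(x)).$$
Their main theorem states that the sets $\{J<1\}$ produced by a Sum-of-Squares (SOS) hierarchy converge to $A$ in volume. It gives no rate. The question behind their work, of how well functions of a given degree can approximate $A$, therefore remained open in its quantitative form.

Earlier degree bounds are of worst-case type. Peet and Papachristodoulou [5] bounded the degree on an exponentially stable ball by an exponential in the ratio of the Lipschitz constant to the decay rate. Zhao, Zhao and Gan [6] recently proved that this order is attained by certain families in dimension eight and higher, even for rational functions. Rates for finite-horizon moment-SOS hierarchies are given in [7]. None of these results identifies the degree needed by a given system as the certified set approaches $\partial A$. This boundary may be a fractal carrying chaotic dynamics [8].

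The goal of this paper is to identify that degree. Let $K_T$ be the set of states that reach a fixed small ball by time $T$. We prove three results.

1. In every dimension, $K_T$ is certified by a rational Lyapunov function of degree $e^{(h_f+o(1))T}$, where $h_f$ is the topological entropy of the flow on $\partial A$ (Theorem 1). The Lipschitz constant does not appear in the exponent.
2. For every system in $\mathbb R^3$, the least degree is $e^{(h_f^*+o(1))T}$, where $h_f^*$ is the part of the boundary entropy that leaks into $A$ (Theorem 2).
3. For hyperbolic fractal boundaries with one unstable direction, the optimal volume error has an exact exponent, determined by the dimension of the boundary (Theorem 3).

In Theorems 2 and 3 the same exponent is optimal for arbitrary polynomial sublevel sets inside $A$. Thus, at the level of exponents, requiring a Lyapunov certificate costs nothing. Our upper bounds concern rational functions. We do not claim them for polynomial Lyapunov functions or for SOS multipliers.

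Several of our tools have precedents. Rantzer [9] added certificates in density form, and tubes around trajectories are used in [10]. Entropy measures the cost of state estimation in [11]. Composition of local polynomial approximations appears in [5], and counting zeros on curves appears in [6]. We use the reparametrization theory of Yomdin, Gromov and Buzzi [12]–[14]. The stable–unstable quadrilaterals and the orbit decomposition of Section VII adapt techniques from [15], [16]; see [17] for related work on the entropy of curves.

Sections II–IV fix the notation and state the problem. Section V constructs the Lyapunov function. Sections VI–VIII prove the three theorems, and Section IX gives examples. The appendices contain two technical proofs and the results that we quote.

## II. Notation

We write $|\cdot|$ for the Euclidean norm, $B_r$ for the open ball of radius $r$ about the origin, and $\mu$ for Lebesgue measure. For a function $u$ we write $\dot u=\nabla u^Tf$. The horizon $T$ is an integer. Constants $c,C>0$ may depend on the system and on parameters fixed earlier in a proof, but never on $T$ or on the set being certified.

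For a map $G$, let
$$d_T^G(x,y):=\max_{0\le j\le T}|G^jx-G^jy|.$$
We denote by $N_G(S,T,\varepsilon)$ the least number of sets of $d_T^G$-diameter at most $\varepsilon$ that cover $S$.

## III. The ROA and the Entropy of Its Boundary

Throughout, $f$ is real analytic, $Df(0)$ is Hurwitz, and $A$ is bounded. After a linear change of variables,
$$x^Tf(x)\le-c_0|x|^2\quad\text{for }|x|\le3,$$
with $c_0>0$. Let $X:=\bar A$, and fix $R$ with $X\subset B_R$.

We multiply $f$ by a smooth nonnegative cutoff that equals one on $B_{R+1}$. This does not change $A$. It makes the flow complete, and allows us to regard it as a flow on a compact manifold. The open set $A$ and the compact set $\partial A$ are invariant in both time directions.

Fix $r_0\in(0,\frac12]$ and $L\ge1$ such that $f$ is holomorphic on the complex $2r_0$-neighborhood of $X$, and $\|Df\|\le L$ both there and on $\mathbb R^n$. Put
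$$F:=\phi_1,\qquad K_T:=F^{-T}(\bar B_1),\qquad h_f:=h_{\rm top}(F|_{\partial A}).$$
The sets $K_T$ increase to $A$. Replacing $\bar B_1$ by another compact neighborhood of the origin in $A$ only shifts $T$ by a bounded amount.

Every ergodic measure on $X$ is either the point mass at the origin or is carried by $\partial A$. By the variational principle, for each $\varepsilon>0$,
$$N_F(X,T,\varepsilon)\le e^{(h_f+o(1))T}.\tag{1}$$
We also have the crude bound
$$N_{F^{\pm1}}(X,T,\varepsilon)\le(Ce^{LT}/\varepsilon)^n\quad\text{for }\varepsilon\le1.\tag{2}$$

## IV. The Problem of Certifying the ROA with Low Degree

Fix any $\lambda>0$ and any integer $\beta\ge1$, and let $\alpha(x):=\lambda|x|^{2\beta}$.

**Definition 1.** A *certificate of degree at most $d$* is a function $J=p/q$, where $p,q$ are polynomials of degree at most $d$ and $q>0$ on $\mathbb R^n$, such that
$$\dot J<-\alpha(1-J)\ \text{ for }0<|x|\le R,\qquad J>1\ \text{ for }|x|\ge R,\qquad J(0)=0.\tag{3}$$

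These are the inequalities of [1] in strict form. They imply that $\{J\le1\}$ is compact and that $\dot J<0$ on it away from the origin. Hence this set is a forward invariant subset of $A$, on which $J$ is a positive definite Lyapunov function.

For $K\subset A$ we compare two degrees:

- $d_{\rm Lyap}(K)$ is the least degree of a certificate with $K\subset\{J<1\}$.
- $d_{\rm set}(K)$ is the least degree of a polynomial $P$ with $K\subset\{x\in B_R:P(x)<1\}\subset A$.

Similarly, $e_{\rm Lyap}(d)$ and $e_{\rm set}(d)$ denote the infimum of the volume of $A$ missed by these two kinds of inner approximation at degree at most $d$. Taking $P=1+p-q$ gives
$$d_{\rm set}\le d_{\rm Lyap},\qquad e_{\rm set}\le e_{\rm Lyap}.\tag{4}$$
We will bound the right-hand sides from above and the left-hand sides from below.

## V. A Rational Converse Lyapunov Function Built from Finitely Many Trajectories

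We place a bump on the set of states whose trajectories follow a reference trajectory. We then transport the bump by the flow and sum its transported copies with growing weights.

For large $T$, put
$$m:=\lceil\sqrt T\rceil,\quad \varepsilon_T:=\frac{r_0e^{-L(m+1)}}{100},\quad D:=2T^{2m},\quad k:=T^2D,\quad \psi(y):=\frac1{1+y^k}.$$
The numbers $D$, $k$ and $1/\varepsilon_T$ are at most $e^{C\sqrt T\log T}$. For $y\ge0$,
$$|\psi'|\le k\psi,\qquad|\psi''|\le3k^2\psi.\tag{5}$$
For $a\in X$ and $s\in[0,T]$, define
$$\rho_{a,s}(x):=\varepsilon_T^{-2}\sum_{j=0}^T|\phi_{j-s}(x)-F^ja|^2 .$$
The bump $\psi\circ\rho_{a,s}$ may be exponentially thin. Nevertheless it is extremely close to a rational function of subexponential degree, as we prove in Appendix A.

**Lemma 1.** For all large $T$, all $a\in X$ and all $s\in[0,T]$, there is a nonnegative polynomial $p_{a,s}$ of degree at most $D$ such that
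$$\|\psi\circ p_{a,s}-\psi\circ\rho_{a,s}\|_{C^1(\bar B_R)}\le e^{-T^2/4}$$
and $|x|^2\psi(p_{a,s}(x))\le e^{-T^2}$ for $|x|\ge R$.

**Proposition 1.** There is $C$ such that, for all large $T$ and every nonempty $K\subset K_T$,
$$d_{\rm Lyap}(K)\le e^{C\sqrt T\log T}\,N_F\big(K,T,e^{-C\sqrt T}\big).$$

*Proof.* Choose a set $\mathcal S\subset K$ of at most $N_F(K,T,\varepsilon_T/\sqrt{T+1})$ points such that each $x\in K$ has $\rho_{a,0}(x)\le1$ for some $a\in\mathcal S$. By (2), $|\mathcal S|\le e^{CT}$.

**Step 1: Transport.** Let $g_a(s,x):=\psi(\rho_{a,s}(x))$. Since $\rho_{a,s}=\rho_{a,0}\circ\phi_{-s}$, we have $\dot g_a=-\partial_sg_a$.

On $\bar B_R$, the first two $s$-derivatives of $\rho_{a,s}$ are at most $CT\varepsilon_T^{-2}$. Put $\omega:=2+2L+\lambda R^{2\beta}$. By (5) there is $\tau\le1/(2\omega)$, with $1/\tau$ an integer at most $e^{C\sqrt T\log T}$, such that
$$|\partial_sg_a|+|\partial_s^2g_a|\le g_a/\tau .$$
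In particular $g_a$ changes by a factor of at most $e$ over an $s$-interval of length $\tau$. Taylor's formula gives
$$\dot g_a(s,x)\ge\frac{g_a(s,x)-g_a(s+\tau,x)}{\tau}-2g_a(s,x).\tag{6}$$

Let $\theta_l:=(1-\omega\tau)^{-l}$, so that $\theta_l-\theta_{l-1}=\omega\tau\theta_l$. Define
$$\sigma:=\sum_{a\in\mathcal S}\sum_{l=0}^{T/\tau-1}\theta_l\,g_a(l\tau,\cdot).$$
All the weights are at most $e^{2\omega T}$. Summing (6) by parts gives
$$\dot\sigma\ge(\omega-2)\sigma-\tau^{-1}e^{2\omega T}\sum_{a\in\mathcal S}g_a(T,\cdot).$$
We always have $g_a(T,x)\le1$. If $|x|\ge2$, then $\rho_{a,T}(x)\ge\varepsilon_T^{-2}|x-F^Ta|^2\ge4$, because $|F^Ta|\le1$. In that case $g_a(T,x)\le4^{-k}$.

**Step 2: Rational approximation.** Define $\tilde\sigma\ge0$ in the same way as $\sigma$, with $p_{a,l\tau}$ in place of $\rho_{a,l\tau}$. The sum of all the weights is at most $e^{CT}$. So Lemma 1 gives, on $\bar B_R$,
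$$\dot{\tilde\sigma}\ge(\omega-2)\tilde\sigma-\mathcal E,$$
where $\mathcal E\le e^{CT}$ for $|x|\le2$, and $\mathcal E=o(1)$ uniformly for $2\le|x|\le R$.

**Step 3: The certificate.** Let
$$\sigma_0:=\Big(\frac6{1+|x|^2}\Big)^{T^2},\qquad u:=\sigma_0+|x|^2\tilde\sigma-\frac14 .$$
Since $|2x^Tf(x)|\le2L|x|^2$, the choice of $\omega$ gives
$$\dot u-\alpha u\ge(\dot\sigma_0-\alpha\sigma_0)+\frac\alpha4-|x|^2\mathcal E.\tag{7}$$
For $|x|\le3$ and large $T$,
$$\dot\sigma_0\ge\tfrac15c_0T^2|x|^2\sigma_0\ge(\alpha+|x|^2)\sigma_0 .$$
For $3\le|x|\le R$, both $\sigma_0$ and $\dot\sigma_0$ are $o(1)$.

Consequently, for $0<|x|\le2$ the right side of (7) is at least $|x|^2\big((6/5)^{T^2}-e^{CT}\big)>0$. For $2\le|x|\le R$ it is at least $\alpha/4-o(1)>0$.

By Lemma 1, $u<0$ for $|x|\ge R$. Also $u>0$ on $K$: if $|x|\le2$ then $\sigma_0>1$, and otherwise $\tilde\sigma(x)\ge\psi(1)-o(1)=\frac12-o(1)$.

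Thus $J:=1-u/u(0)$ satisfies (3), and $K\subset\{J<1\}$. The product of the denominators is positive. Over this common denominator, $J$ has degree at most $2T^2+2+|\mathcal S|(T/\tau)kD$. ∎

## VI. The Entropy of the Boundary Bounds the Degree

Proposition 1 counts trajectories at a scale that shrinks with $T$, whereas entropy counts them at a fixed scale. The following form of Yomdin's argument connects the two. It is proved in Appendix B.

**Lemma 2.** For every $\gamma>0$ there are $\ell\in\mathbb N$ and $\varepsilon_\gamma>0$ with the following property. Let $\varepsilon\le\varepsilon_\gamma$ and $G\in\{F,F^{-1}\}$. For each nonnegative multiple $T$ of $\ell$ there is a class of $C^1$ maps $g:[0,1]^n\to\mathbb R^n$, called *$T$-charts*, such that:

1. Every sufficiently small cube is the image of a $0$-chart.
2. If $g$ is a $T$-chart, then $G^j\circ g$ is $1$-Lipschitz for $0\le j\le T$.
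3. Let $g$ be a $T$-chart, let $M\in\ell\mathbb N$, and let $S$ have $d_M^G$-diameter at most $\varepsilon$. Then $\operatorname{im}g\cap G^{-T}S$ is covered by at most $e^{\gamma M}$ $(T+M)$-charts whose images lie in $\operatorname{im}g$.

By subdividing the cube, Statement 2 gives, for every $T$-chart $g$ and every $\varepsilon'\le1$,
$$N_G(\operatorname{im}g,T,\varepsilon')\le C(\varepsilon')^{-n}.\tag{8}$$
Lengthening the time window by a bounded amount at either end only changes $C$.

**Corollary 1.** Let $\gamma>0$ and $\varepsilon\le\varepsilon_\gamma$. For all large $T$ and all nonempty $K\subset K_T$,
$$d_{\rm Lyap}(K)\le e^{2\gamma T}N_F(K,T,\varepsilon).$$

*Proof.* Cover $X$ by finitely many $0$-charts. By Lemma 2, each subset of $X$ of $d_T^F$-diameter at most $\varepsilon$ is covered by $Ce^{\gamma T}$ $T'$-charts, where $T'=\ell\lfloor T/\ell\rfloor$. Apply (8) with $\varepsilon'=e^{-C\sqrt T}$, and then Proposition 1. ∎

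**Theorem 1.** Consider $f$ as in Section III, in any dimension. Then
$$\limsup_{T\to\infty}\frac1T\log d_{\rm Lyap}(K_T)\le h_f .$$
If moreover $\mu(A\setminus K_T)\le Ce^{-\kappa T}$ for some $\kappa>0$, then $e_{\rm Lyap}(d)\le d^{-a}$ for every $a<\kappa/h_f$ and all large $d$. Here $\kappa/0=\infty$.

*Proof.* The first claim follows from Corollary 1 and (1). For the second, take $T=\lfloor\log d/(h_f+\gamma)\rfloor$ with $\gamma$ small. ∎

## VII. The Exact Growth Rate of the Degree in Three Dimensions

Let $\nu$ be an $F$-ergodic probability measure on $\partial A$ with entropy $h_\nu>0$. Then $f\ne0$ almost everywhere, and the direction of $f$ has Lyapunov exponent zero. Ruelle's inequality, applied to $F$ and $F^{-1}$, gives a positive and a negative exponent as well. In particular, $h_f=0$ when $n\le2$.

For the rest of this section $n=3$. Almost every $x$ then has an unstable curve $W^u(x)$ and a stable curve $W^s(x)$ (Theorem 5 in Appendix C). The stable curve never meets $A$, since $x\in\partial A$. The unstable curve may meet $A$, and by ergodicity this happens with probability zero or one.

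**Definition 2.** An ergodic measure $\nu$ on $\partial A$ with $h_\nu>0$ *leaks* if $W^u(x)\cap A\ne\emptyset$ for $\nu$-almost every $x$. We set
$$h_f^*:=\sup\{h_\nu:\nu\text{ leaks}\},$$
with $h_f^*=0$ if no measure leaks.

**Theorem 2.** Consider $f$ as in Section III, with $n=3$. Then
$$\lim_{T\to\infty}\frac1T\log d_{\rm Lyap}(K_T)=\lim_{T\to\infty}\frac1T\log d_{\rm set}(K_T)=h_f^* .$$

The theorem follows from (4) and Propositions 2 and 3 below.

### A. A Leaking Measure Forces Many Sign Changes

**Proposition 2.** If $\nu$ leaks, then $\liminf_{T\to\infty}\frac1T\log d_{\rm set}(K_T)\ge h_\nu$.

*Proof.* Write $h=h_\nu$ and fix $0<\gamma<\min\{h,1\}$. We use the notation of Theorem 5. There is $\delta>0$ such that, on a set of points $x$ of positive measure,
$$\nu_x(B^u(x,t,\delta))\le e^{-(h-\gamma)t}\quad\text{for all large }t.$$

Let $Y_j$ be the set of points $z$ for which some $y\in W^u(z)\cap K_j$ satisfies $d^u(F^{-i}y,F^{-i}z)<\delta$ for all $i\ge0$. Since $\nu$ leaks, almost every point has a backward iterate in $\bigcup_jY_j$. So we may fix $j$ with $\nu(Y_j)>0$.

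By the ergodic theorem, for almost every $x$ and all large $T$ there is $t\in[(1-\gamma)T,\,T-j-1]$ with $F^tx\in Y_j$. Pull the corresponding unstable arc back by $F^{-t}$. On a set of points $x$ of positive measure, and for all large $T$, we obtain:

**(a)** The point $x$ is joined to $K_{T-1}$ by an arc of $W^u(x)$ that has length less than $\delta$ and $\nu_x$-measure at most $b_T:=e^{-(1-\gamma)(h-\gamma)T}$.

Choose a conditional measure $\nu_0$ that gives positive mass to this set, and a subset $E$ of positive $\nu_0$-measure that is bounded in its leaf. Let $\Gamma:[-1,1]\to\mathbb R^3$ be a $C^\infty$ embedded arc of the leaf that contains the leafwise $\delta$-neighborhood of $E$.

Let $x=\Gamma(s)\in E$. Flowing the local stable curve of $x$ for a short time sweeps out a $C^1$ surface. This surface is disjoint from $A$ and transverse to $\Gamma$ at $x$. A local defining function of the surface has opposite signs at the two points $\Gamma(s\pm e^{-2LT})$, and its size there is at least $c(x)e^{-2LT}$. Hence, for large $T$:

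**(b)** Every continuous curve $\tilde\Gamma$ with $\|\tilde\Gamma-\Gamma\|_\infty\le e^{-3LT}$ meets $B_R\setminus A$ at a parameter within $e^{-2LT}$ of $s$.

After shrinking $E$, both (a) and (b) hold for all $x\in E$ and all $T\ge T_0$.

Let $I$ be a component of $\operatorname{im}\Gamma\setminus K_{T-1}$. By (a), every point of $E\cap I$ is joined to one of the two ends of $I$ by an arc of measure at most $b_T$. The arcs at a given end are nested, so $\nu_0(E\cap I)\le2b_T$. Therefore there are parameters
$$s_1<s_1'<s_2<\dots<s_{N-1}'<s_N,\qquad N\ge\frac{\nu_0(E)}{2b_T},$$
with $\Gamma(s_i)\in E$ and $\Gamma(s_i')\in K_{T-1}$.

Since $F^T(K_{T-1})\subset\bar B_{e^{-c_0}}$, the set $K_T$ contains the $ce^{-LT}$-neighborhood of $K_{T-1}$. In particular, consecutive parameters in this list are at least $ce^{-LT}$ apart.

Because $\Gamma$ is $C^\infty$, Jackson's theorem gives, for large $T$, a polynomial curve $\tilde\Gamma$ of degree at most $e^{\gamma T}$ within $e^{-3LT}$ of $\Gamma$.

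Now suppose $K_T\subset\{x\in B_R:P<1\}\subset A$. The polynomial $P\circ\tilde\Gamma-1$ is negative at each $s_i'$. By (b), it is nonnegative at a parameter within $e^{-2LT}$ of each $s_i$. It therefore has at least $N-1$ distinct zeros, so $e^{\gamma T}\deg P\ge N-1$. Letting $T\to\infty$ and then $\gamma\to0$ completes the proof. ∎

### B. A Measure That Does Not Leak Confines the ROA

For $j\in\mathbb N$ and $\delta>0$, let $U_{j,\delta}$ be the interior of the set of points $x\in\mathbb R^3$ with the following property. Every connected subset of $A$ that contains $x$ and has diameter at most $1/j$ lies within distance $\delta$ of some orbit segment $\phi_{[-1,1]}(y)$.

Put $Z_j:=\bigcap_{\delta>0}U_{j,\delta}$. These are Borel sets, and they increase with $j$.

**Lemma 3.** Suppose $\nu$ is ergodic on $\partial A$, has positive entropy, and does not leak. Then $\nu(\bigcup_jZ_j)=1$.

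*Proof.* Let $\mathcal P$ be a Pesin block on which $f\ne0$ and neither $W^s$ nor $W^u$ meets $A$. Such blocks exhaust $\nu$.

By Theorem 5, the stable and unstable conditional measures have no atoms. For a nonatomic measure on a line, almost every point of a given set is a two-sided accumulation point of that set. So almost every $x\in\mathcal P$ is approached by points of $\mathcal P$ from both sides along $W^u_{\rm loc}(x)$, and from both sides along $W^s_{\rm loc}(x)$. Fix such an $x$.

Take $C^1$ flow-box coordinates $(v_1,v_2,t)$ centered at $x$, with $|t|<1$. Choose them so that $W^u_{\rm loc}(x)$ and $W^s_{\rm loc}(x)$ project to the $v_1$-axis and the $v_2$-axis. In this box, membership in $A$ does not depend on $t$.

For points of $\mathcal P$ near $x$, the stable curves project to graphs $v_1=\zeta(v_2)$, and the unstable curves project to graphs $v_2=\eta(v_1)$. These graphs are defined on a fixed interval and have slopes at most $\frac12$. They miss the projection of $A$.

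By the choice of $x$, for every $a>0$ there are four such graphs with
$$-a<\zeta_-(0)<0<\zeta_+(0)<a,\qquad -a<\eta_-(0)<0<\eta_+(0)<a.$$
For small $a$, the open set
$$Q:=\{\zeta_-(v_2)<v_1<\zeta_+(v_2),\ \ \eta_-(v_1)<v_2<\eta_+(v_1)\}$$
contains the origin and lies in $[-2a,2a]^2$. Its boundary lies on the four graphs. Hence a connected subset of $A$ inside the box whose projection meets $Q$ projects entirely into $Q$.

Choose $j$, independently of $a$, so that the box contains the ball of radius $2/j$ about $x$. Since $a$ is arbitrary, $x\in Z_j$. ∎

**Proposition 3.** $\limsup_{T\to\infty}\frac1T\log d_{\rm Lyap}(K_T)\le h_f^*$.

*Proof.* Fix $\gamma>0$. Use Lemma 2 with $G=F^{-1}$ and $\varepsilon=\varepsilon_\gamma$. We count the backward trajectories of $\bar B_1$.

**Step 1: One invariant measure.** Let $\bar\nu$ be any invariant probability measure on $X$. We claim that there are an open set $U$ with $\bar\nu(U)>1-\gamma$ and an arbitrarily large $M\in\ell\mathbb N$ such that
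$$N_G(\operatorname{im}g\cap U,M,\varepsilon)\le e^{(h_f^*+2\gamma)M}\tag{9}$$
for every $1$-Lipschitz map $g:[0,1]^3\to A$.

Let $Y$ be the set of points whose ergodic component has entropy at most $h_f^*$. The remaining components have positive entropy and do not leak. By Lemma 3 there is $j$ with $\bar\nu(Y\cup Z_j)>1-\gamma/2$.

Apply the Shannon–McMillan–Breiman theorem to a finite partition of $X$ with diameter less than $\varepsilon/2$. For large $M$, all of $Y$ except a set of measure less than $\gamma/2$ is covered by $e^{(h_f^*+\gamma)M}$ cylinders of length $M+1$. Enlarge these to open sets of $d_M^G$-diameter at most $\varepsilon$. Let $U$ be their union together with $U_{j,\delta}$, where $\delta=\varepsilon e^{-LM}/4$.

Cut $[0,1]^3$ into $(2j)^3$ equal cubes. Their images under $g$ are connected subsets of $A$ of diameter at most $1/j$. Each image that meets $U_{j,\delta}$ lies within $\delta$ of an orbit segment $\phi_{[-1,1]}(y)$.

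Divide that segment into time intervals of length $\varepsilon/(2\|f\|_\infty)$. The $\delta$-neighborhood of each piece has $d_M^G$-diameter at most $\varepsilon$. So the left side of (9) is at most $e^{(h_f^*+\gamma)M}+Cj^3$, with $C$ independent of $M$. This proves the claim.

We take $M\ge1/\gamma$. By (2), we may also assume that $N_G(X,M,\varepsilon)\le e^{4LM}$.

**Step 2: All trajectories.** The condition of giving $U$ mass greater than $1-\gamma$ is open in the weak-* topology, and the invariant measures form a compact set. So finitely many pairs $(U_i,M_i)$ serve for all invariant measures. They also serve for all empirical measures of sufficiently long orbits in $X$.

Thus, for large $T$, each $x\in\bar B_1$ has an index $i$ such that $G^tx\notin U_i$ for fewer than $\gamma T$ times $0\le t<T$. For some $t_0<M_i$, fewer than $\gamma T/M_i$ of these times have the form $t_0+lM_i$. Call the corresponding indices $l$ *bad*.

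Classify the points $x$ by $i$, $t_0$ and the set of bad indices. There are at most $Ce^{\gamma T}$ classes. Fix one, and write $M=M_i$.

Cover $G^{t_0}\bar B_1$ by finitely many $0$-charts with images in $A$. We refine them one block of length $M$ at a time, keeping a cover of the $G^{t_0}$-image of the class. If $g$ is one of the resulting $lM$-charts, then $G^{lM}\circ g$ is a $1$-Lipschitz map into $A$. By (9) and Lemma 2, a good index multiplies the number of charts by at most $e^{(h_f^*+3\gamma)M}$. A bad index multiplies it by at most $e^{(4L+\gamma)M}$.

Summing over the classes and using (8), we obtain, for all $\varepsilon'\le1$,
$$N_F(K_T,T,\varepsilon')=N_G(\bar B_1,T,\varepsilon')\le C(\varepsilon')^{-3}e^{(h_f^*+4\gamma+4L\gamma)T}.$$
Apply Proposition 1 and let $\gamma\to0$. ∎

## VIII. The Exact Rate of Convergence in Volume for Fractal Boundaries

We return to arbitrary dimension, and assume the following.

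**(H)** The boundary $\partial A$ contains a hyperbolic basic set $\Lambda$, which is not a single orbit and has $\dim E^u=1$. It also contains a finite union $\mathcal R$ of hyperbolic repelling equilibria and periodic orbits. Every other orbit in $\partial A$ tends to $\Lambda$ in forward time and to $\mathcal R$ in backward time.

A basic set is compact, transitive, locally maximal and free of equilibria. Put $\chi_t(z):=\|D\phi_t|_{E^u(z)}\|$, and let $\mathrm{Pr}(s)$ be the topological pressure of $-s\log\chi_1$ for $F|_\Lambda$.

Since $\Lambda\subset\partial A$, it is not an attractor. So $\mathrm{Pr}$ has a unique zero $s_f$, and $0<s_f<1$ (Theorem 6). This is Bowen's formula for the dimension of $\Lambda$ along unstable curves. The number $1-s_f$ is the uncertainty exponent of [8].

**Theorem 3.** Consider $f$ as in Section III, and suppose (H) holds. Then
$$\lim_{d\to\infty}\frac{\log e_{\rm Lyap}(d)}{\log d}=\lim_{d\to\infty}\frac{\log e_{\rm set}(d)}{\log d}=-\frac{1-s_f}{s_f}.$$

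*Proof.* Choose a small open neighborhood $\mathcal N$ of $\mathcal R$ with $F^{-1}(\bar{\mathcal N})\subset\mathcal N$. Near $F(\bar{\mathcal N})$, the maps $F^{-j}$ are uniformly Lipschitz and have Jacobians at most $Ce^{-c_2j}$, for some $c_2>0$.

The compact set $Y:=X\setminus\mathcal N$ satisfies $F(Y)\subset Y$. By (H), the decreasing compact sets
$$F^j(Y)\cap F^{-j}(X\setminus B_1)\tag{10}$$
have intersection $\Lambda$.

**Upper bound.** Fix $s\in(s_f,1)$, $\gamma>0$, and a small $\varepsilon\le\varepsilon_\gamma$. Use Lemma 2 with $G=F$.

Take a continuous cone field around $E^u$ near $\Lambda$. For large $M$ and $z\in\Lambda$, the map $DF^M(z)$ sends the cone strictly into the cone at $F^Mz$. It stretches the vectors of the cone by more than $c\chi_M(z)$, with $c$ independent of $M$.

Since $\mathrm{Pr}(s)<0$, the sum of $\chi_M^{-s}$ over a maximal $(M,\varepsilon/3)$-separated subset of $\Lambda$ tends to zero as $M\to\infty$. Using bounded distortion, we obtain a large $M\in\ell\mathbb N$, open sets $O_1,\dots,O_b$ covering $\Lambda$, and weights $w_i>0$ such that:

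- each $O_i$ has $d_M^F$-diameter at most $\varepsilon$;
- on $O_i$, the map $DF^M$ preserves the cone field and stretches its vectors by at least $1/w_i$;
- $\sum_iw_i^s\le\frac12$ and $w_i\le e^{-c_1M}$, where $c_1>0$ does not depend on $\gamma$.

For a word $\mathbf i=(i_0,\dots,i_{l-1})$, put
$$C_{\mathbf i}:=X\cap\bigcap_{j<l}F^{-jM}O_{i_j},\qquad w_{\mathbf i}:=\prod_{j<l}w_{i_j}.$$
By Lemma 2, $C_{\mathbf i}$ is covered by $Ce^{\gamma lM}$ $lM$-charts $g$. On $C_{\mathbf i}$ we have $\|DF^{lM}\|\ge1/w_{\mathbf i}$, whereas $\|Dg\|\le1$ and $\|DF^{lM}Dg\|\le1$. So at parameters mapped into $C_{\mathbf i}$, the least singular value of $Dg$ is at most $w_{\mathbf i}$, and the others are at most one. Hence
$$\mu(C_{\mathbf i})\le Ce^{\gamma lM}w_{\mathbf i}.\tag{11}$$

Let $r>0$ be small, and call a word *heavy* if $w_{\mathbf i}\ge r$. Since the sum of $w_{\mathbf i}^s$ over all words is at most $2$, there are at most $2r^{-s}$ heavy words. Each satisfies $lM\le c_1^{-1}\log(1/r)$. Call a word *terminal* if it is not heavy but all its proper prefixes are. There are at most $2br^{-s}$ terminal words.

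Let $O:=\bigcup_iO_i$. By (10) there is $T_1$ such that $F^tx\in O$ whenever $x\in Y$, $t\ge T_1$ and $F^{t+T_1}x\notin B_1$.

Let $K'$ consist of the points $x\in Y\cap A$ for which $F^{T_1}x$ lies in no $C_{\mathbf i}$ with $\mathbf i$ terminal. By (11),
$$\mu\big((Y\cap A)\setminus K'\big)\le Cr^{1-s-\gamma/c_1}.$$

For $x\in K'$, let $l\ge0$ be the first index with $F^{T_1+lM}x\notin O$. Then $F^{T_1}x\in C_{\mathbf i}$ for a heavy word $\mathbf i$ of length $l$, and $F^{2T_1+lM}x\in B_1$. After a further bounded time, the orbit stays in $B_{\varepsilon/2}$. Only boundedly many steps before that moment are not controlled by $\mathbf i$. It follows that $N_F(K',T,\varepsilon)\le Cr^{-s}$ for every $T$.

To treat the neighborhood of the repellers, let $j_0:=\lceil c_2^{-1}\log(1/r)\rceil$ and
$$K:=K'\cup\bigcup_{j=1}^{j_0}F^{-j}\big(K'\cap F(\mathcal N)\big).$$
Every point of $A\cap\mathcal N$ is a backward iterate of a point of $Y\cap A\cap F(\mathcal N)$. The bounds on $F^{-j}$ therefore give
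$$\mu(A\setminus K)\le Cr^{1-s-\gamma/c_1},\qquad N_F(K,T,\varepsilon)\le Cj_0r^{-s}.$$
Moreover, for small $r$ we have $K\subset K_T$ with $T=\lceil C_1\log(1/r)\rceil$, where $C_1$ does not depend on $\gamma$.

Corollary 1 now gives $d_{\rm Lyap}(K)\le r^{-s-3C_1\gamma}$ for all small $r$. Given $d$, choose $r$ so that this bound equals $d$. Letting $d\to\infty$, then $\gamma\to0$, then $s\downarrow s_f$ yields
$$\limsup_{d\to\infty}\frac{\log e_{\rm Lyap}(d)}{\log d}\le-\frac{1-s_f}{s_f}.$$

**Lower bound.** We first show that every local unstable arc $W^u_\delta(z)$ with $z\in\Lambda$ meets $A$.

Take points of $Y\cap A$ converging to $\Lambda$. Their first entry times into $B_1$ tend to infinity. Let $y\in\bar B_1\subset A$ be a limit of their entry points. Then $F^{-t}y\in Y\setminus B_1$ for all integers $t\ge1$, so by (10) the backward orbit of $y$ tends to $\Lambda$. Since $A$ is open and invariant, Theorem 6(c) shows that every such arc meets $A$.

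By compactness, for fixed $\delta$, each arc $W^u_\delta(z)$ contains the center of a ball in $A$ whose radius is independent of $z$.

Fix $0<s<s_f$. Since $\mathrm{Pr}(s)>0$, there is an ergodic measure $\nu$ on $\Lambda$ whose entropy $h$ and unstable exponent $\chi$ satisfy $h>s\chi$. Let $0<\gamma<h$. By the Brin–Katok theorem [23] and the ergodic theorem, there are a small $\varepsilon>0$ and a set $E$ with $\nu(E)>0$ such that, for all $z\in E$ and all $t\ge t_0$,
$$\nu\{y:d_t^F(y,z)\le3\varepsilon\}\le e^{-(h-\gamma)t},\qquad\chi_t(z)\le e^{(\chi+\gamma)t}.$$
Choose $z_0$ in the support of $\nu|_E$, and restrict $E$ to the neighborhood $\mathcal V$ given by Theorem 6(d). Then $E$ contains at least $c_3e^{(h-\gamma)t}$ points at mutual $d_t^F$-distance greater than $3\varepsilon$, for some $c_3>0$.

Let $H$ be any line parallel to $E^u(z_0)$ that meets $\mathcal V$. Theorem 6(d) assigns to these points pairwise disjoint intervals $I_z\subset H$. Each $I_z$ meets a weak stable manifold of $\Lambda$, so it contains a point outside $A$. For large $t$, the curve $F^tI_z$ crosses a ball of fixed radius in $A$. So $I_z\cap A$ has length at least $ce^{-(\chi+\gamma)t}$.

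Suppose $\deg P\le d$ and $S:=\{x\in B_R:P<1\}\subset A$. The set $S\cap H$ has at most $d+1$ components. Each lies in $A$, and therefore meets at most two of the intervals $I_z$.

Let $t$ be the least integer with $c_3e^{(h-\gamma)t}\ge4(d+1)$. Then $S$ misses at least half of the intervals. Integrating over the lines $H$ gives
$$\mu(A\setminus S)\ge ce^{(h-\chi-2\gamma)t}\ge c\,d^{-(\chi-h+2\gamma)/(h-\gamma)}.$$
Since $(\chi-h)/h<(1-s)/s$, letting $\gamma\to0$ and $s\uparrow s_f$ gives
$$\liminf_{d\to\infty}\frac{\log e_{\rm set}(d)}{\log d}\ge-\frac{1-s_f}{s_f}.$$
Together with (4), this proves the theorem. ∎

## IX. Examples

**Example 1 (planar systems).** For $n=2$ we have $h_f=0$. So $d_{\rm Lyap}(K_T)=e^{o(T)}$ for every system of Section III, however degenerate the equilibria and polycycles on its boundary may be. For the reversed Van der Pol oscillator studied in [1], the boundary is a hyperbolic cycle and $\mu(A\setminus K_T)$ decays exponentially. Theorem 1 then gives a volume error that decays faster than any power of $d$.

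**Example 2 (fractal boundaries).** Start from $\dot x=(|x|^2-1)x+g(x)$ in $\mathbb R^3$. Here $g$ is smooth, vanishes near the origin and is tangent to the spheres about the origin. On the unit sphere, it flows from two hyperbolic sources to one hyperbolic periodic orbit. This orbit is a saddle in $\mathbb R^3$.

Inside a small isolating block, replace the return map of the saddle by an S-shaped horseshoe with three branches and expansion factor $a>3$. This is the classical mechanism for a fractal boundary [8]. Orbits that leave the block inward converge to the origin, and those that leave outward escape. So (H) holds with $s_f=\log3/\log a$.

These properties persist under $C^1$-small perturbation on a large ball, and $s_f$ varies continuously. Hence there are polynomial systems satisfying (H) with $s_f$ arbitrarily close to any prescribed number in $(0,1)$. When $s_f=2/3$, for instance, the optimal error is $d^{-1/2+o(1)}$. No hierarchy whose output is a degree-$d$ polynomial sublevel set inside $A$ can have a better exponent.

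## X. Conclusion

We have shown that the degree needed to certify the ROA is controlled by the dynamics on its boundary. Topological entropy gives an upper bound in every dimension. Leaking entropy gives the exact growth rate for every analytic system in three dimensions with an exponentially stable equilibrium and a bounded ROA. For hyperbolic fractal boundaries with one unstable direction, the dimension of the boundary gives the exact exponent in volume.

Three questions remain open. The first is whether polynomial Lyapunov functions attain the same exponents. The second is whether the inequalities (3) have SOS proofs of comparable degree. The third is which invariant replaces $h_f^*$ when the boundary has several unstable directions.

## Appendix A: Polynomial Approximation Along a Trajectory

*Proof of Lemma 1.* Write $\rho=\rho_{a,s}$, and put
$$r:=r_0e^{-Lm},\qquad b:=\phi_s(a),\qquad t_j:=j-s,\qquad a_j:=F^ja=\phi_{t_j}(b).$$
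Thus $\varepsilon_T=e^{-L}r/100$.

Let $y\in X$ and $|t|\le m$. By Gronwall's inequality, $\phi_t$ is holomorphic and $e^{Lm}$-Lipschitz on the complex ball of radius $r$ about $y$. On this ball it differs from $\phi_t(y)$ by at most one. Let $P_{y,t}$ be its Taylor polynomial of degree $T^2$ at $y$. Cauchy's estimates on complex lines through $y$ give
$$|P_{y,t}(w)-\phi_t(w)|\le3^{-T^2}\quad\text{for }|w-y|\le r/3.\tag{12}$$

For $0\le j\le T$, define polynomial maps recursively by
$$z_j:=\begin{cases}P_{b,t_j}&\text{if }|t_j|\le m,\\ P_{a_{j-m},m}\circ z_{j-m}&\text{if }t_j>m,\\ P_{a_{j+m},-m}\circ z_{j+m}&\text{if }t_j<-m.\end{cases}$$
Each $z_j$ is a composition of at most $m$ Taylor polynomials. So
$$p(x):=\varepsilon_T^{-2}\sum_{j=0}^T|z_j(x)-a_j|^2+\Big(\frac{8|x-b|}{r}\Big)^{2T^2}$$
is a nonnegative polynomial of degree at most $D$. When $p$ or $\rho$ is evaluated at a complex point, each squared norm is read as a sum of squares of coordinates.

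**Step 1: Propagation of errors.** Suppose that $|w-b|\le r/3$. Suppose also that, for each $j$, at least one of $z_j(w)$ and $\phi_{t_j}(w)$ lies within $r/4$ of $a_j$. We claim that
$$|z_j(w)-\phi_{t_j}(w)|\le2^{-T^2}\quad\text{for all }j.\tag{13}$$
Argue by induction along the recursion. The first error is at most $3^{-T^2}$ by (12). If the current error is $E\le2^{-T^2}$, then both points lie within $r/3$ of $a_j$. By (12), the next error is at most $3^{-T^2}+e^{Lm}E$. Every error is therefore at most $me^{Lm^2}3^{-T^2}\le2^{-T^2}$.

**Step 2: Real points with $\min\{p(x),\rho(x)\}\le4$.** If $p(x)\le4$, then $|x-b|\le r/4$ and $|z_j(x)-a_j|\le2\varepsilon_T$ for all $j$. If $\rho(x)\le4$, then $|\phi_{t_j}(x)-a_j|\le2\varepsilon_T$ for all $j$. Choosing $j$ with $|t_j|\le1$ then gives $|x-b|\le2e^L\varepsilon_T$.

In either case Step 1 applies at $x$, so $|\phi_{t_j}(x)-a_j|\le3\varepsilon_T$ for all $j$. Hence
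$$|\phi_t(x)-\phi_t(b)|\le3e^L\varepsilon_T<r/32\quad\text{for }-s\le t\le T-s.$$

Let $\xi:=e^{-2LT}$, and let $w$ be complex with $|w-x|\le\xi$. On this time interval, the solution from $w$ is holomorphic in $w$ and stays within $e^{LT}\xi\le\varepsilon_T$ of the solution from $x$. So Step 1 applies at $w$. Also $|w-b|\le r/16$, so the last term of $p(w)$ has modulus at most $4^{-T^2}$.

By (13), $|p(w)-\rho(w)|\le e^{-T^2/2}$. Cauchy's estimate now gives
$$|p(x)-\rho(x)|+|\nabla p(x)-\nabla\rho(x)|\le e^{-T^2/3}.$$
Since $|\nabla\rho|\le e^{CT}$ and $k=e^{o(T)}$, the inequalities (5) give the required $C^1$ bound at $x$.

**Step 3: Points of $\bar B_R$ with $p(x),\rho(x)>4$.** At both of these values we have $\psi\le4^{-k}$ and $|\psi'|\le k4^{-k}$. It remains to bound $\nabla p$.

Step 2 applies at $b$, because $\rho(b)=0$. On the complex ball $|w-b|\le\xi$ we have $|\rho|\le(T+1)\varepsilon_T^{-2}e^{-2LT}$, and hence $|p|\le1$. The maximum principle on complex lines through $b$ gives
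$$|p(w)|\le\max\{1,|w-b|/\xi\}^D\quad\text{for all }w\in\mathbb C^n.$$
Therefore $|\nabla p|\le e^{CTD}$ on $\bar B_R$. Since $k=T^2D$, the functions $\psi\circ p$ and $\psi\circ\rho$ and their gradients are at most $e^{-T^2}$ at $x$.

**Step 4: Points with $|x|\ge R$.** Here $|x-b|\ge c|x|$. For large $T$, the last term of $p$ therefore exceeds $4|x|^2$. Thus $|x|^2\psi(p(x))\le4^{-k}\le e^{-T^2}$. ∎

## Appendix B: Construction of the Charts

Write $\|g\|_\kappa:=\max_{1\le j\le\kappa}\sup\|D^jg\|$.

*Proof of Lemma 2.* Choose an integer $\kappa\ge2$ with $nL/\kappa\le\gamma/2$. With $C_{n,\kappa}$ as in Theorem 4, choose $\ell$ so large that
$$C_{n,\kappa}(2e^{L\ell})^{n/\kappa}\le e^{\gamma\ell}.$$
By the chain rule, there is $\varepsilon_\gamma\le e^{-L\ell}$ such that
$$\|g\|_\kappa\le\varepsilon\le\varepsilon_\gamma\quad\Longrightarrow\quad\|D^\kappa(\varepsilon^{-1}G^\ell\circ g)\|\le2e^{L\ell}.$$
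Indeed, the term containing $D^\kappa g$ is at most $e^{L\ell}$. Every other term contains at least two derivatives of $g$ as factors, and so is $O(\varepsilon)$.

Call a $C^\kappa$ map $g$ a $T$-chart if $\|G^T\circ g\|_\kappa\le\varepsilon$ and $G^j\circ g$ is $1$-Lipschitz for $0\le j\le T$. Statements 1 and 2 are immediate.

For Statement 3 with $M=\ell$, note that $G^\ell S$ lies in a closed ball of radius $\varepsilon$. Apply Theorem 4 to $\varepsilon^{-1}G^{T+\ell}\circ g$. This gives at most $e^{\gamma\ell}$ maps $\theta$ such that the maps $g\circ\theta$ cover $\operatorname{im}g\cap G^{-T}S$ and satisfy $\|G^{T+\ell}\circ g\circ\theta\|_\kappa\le\varepsilon$.

The map $G^j\circ g\circ\theta$ is $1$-Lipschitz for $j\le T$, because $\theta$ is. It is also $1$-Lipschitz for $T<j\le T+\ell$, because $e^{L\ell}\varepsilon\le1$. So each $g\circ\theta$ is a $(T+\ell)$-chart. For general $M$, repeat the argument with $G^\ell S$, $G^{2\ell}S$, and so on. ∎

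## Appendix C: Quoted Results

**Theorem 4 (Yomdin–Gromov [12], [13, §3.4]).** For all $n,\kappa$ there is a constant $C_{n,\kappa}$ with the following property. Let $g:[0,1]^n\to\mathbb R^n$ be $C^\kappa$ with $\|D^\kappa g\|\le M$, where $M\ge1$, and let $B$ be a closed unit ball. Then $g^{-1}(B)$ is covered by the images of at most $C_{n,\kappa}M^{n/\kappa}$ $C^\kappa$ maps $\theta:[0,1]^n\to[0,1]^n$ satisfying $\|\theta\|_\kappa\le1$ and $\|g\circ\theta\|_\kappa\le1$.

**Theorem 5 (Pesin theory [18], [19]; Ledrappier–Young [20, §7]).** Let $F$ be a $C^\infty$ diffeomorphism of a compact manifold. Let $\nu$ be an ergodic measure with exactly one positive and exactly one negative Lyapunov exponent, counted with multiplicity.

(a) For almost every $x$, the sets $W^u(x)$ and $W^s(x)$ are injectively immersed $C^\infty$ lines, tangent to the corresponding Oseledets directions. For $y\in W^u(x)$, the leafwise distance $d^u(F^{-i}x,F^{-i}y)$ tends to zero. There are compact sets, called Pesin blocks, whose union has full measure and on which the local curves vary continuously in the $C^1$ topology.

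(b) Let $\nu_x$ be the conditional measures for a measurable partition subordinate to $W^u$. Put
$$B^u(x,t,\delta):=\{y\in W^u(x):d^u(F^ix,F^iy)<\delta\text{ for }0\le i<t\}.$$
Then, almost everywhere,
$$\lim_{\delta\to0}\liminf_{t\to\infty}-\frac1t\log\nu_x(B^u(x,t,\delta))=h_\nu .$$
In particular, if $h_\nu>0$, the unstable conditional measures have no atoms. Applying this to $F^{-1}$, neither do the stable ones.

**Theorem 6 (hyperbolic basic sets [21], [22]).** Let $\Lambda$ be a hyperbolic basic set of a smooth flow in $\mathbb R^n$, with $\dim E^u=1$. In the notation of Section VIII:

(a) The function $\mathrm{Pr}$ is continuous and strictly decreasing. We have $\mathrm{Pr}(0)>0$ unless $\Lambda$ is a single orbit, and $\mathrm{Pr}(1)<0$ unless $\Lambda$ is an attractor.

(b) (Bounded distortion.) For small $\varepsilon$, the ratio $\chi_t(z)/\chi_t(z')$ is uniformly bounded over all $t$ and all $z,z'\in\Lambda$ with $d_t^F(z,z')\le\varepsilon$.

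(c) For every $z\in\Lambda$ and $\delta>0$, the closure of $\bigcup_{t\ge0}\phi_tW^u_\delta(z)$ contains every point whose backward orbit tends to $\Lambda$.

(d) (Inclination lemma with bounded distortion.) For small $\varepsilon$ and $z_0\in\Lambda$, there are $\delta,C>0$ and a neighborhood $\mathcal V$ of $z_0$ with the following property. Let $z\in\Lambda\cap\mathcal V$, let $t\in\mathbb N$, and let $H$ be a line parallel to $E^u(z_0)$ that meets $\mathcal V$. Then there is an interval $I_z\subset H$ such that:

- $I_z$ meets the weak stable manifold of $z$;
- $d_t^F(y,z)\le\varepsilon$ for all $y\in I_z$;
- $F^t$ stretches lengths on $I_z$ by at most $C\chi_t(z)$;
- $F^tI_z$ is within Hausdorff distance $o(1)$ of an arc $W^u_\delta(z')$ with $z'\in\Lambda$, uniformly in $z$ and $H$ as $t\to\infty$.
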